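# Secure ISAC with Transmitter Actions: The Fixed-Error Region, and Third-Order Limits for Positive Strictly Less Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secure integrated sensing and communication over finite-alphabet wiretap channels with action-dependent states, where the echo is used only for sensing. The error probability $\epsilon$ and the total variation leakage $\delta$ are fixed, with $\epsilon+\delta<1$. Under average distortion constraints, we find the exact secrecy-distortion region of every such channel. Under distortion constraints on each waveform, and for strictly less noisy channels with positive transition probabilities, we determine the largest number of secret messages up to a constant factor. Its logarithm is $n\mathsf C-\sqrt n\,G+\frac12\log n+O(1)$, with explicit $\mathsf C$ and $G$. This assumes $\epsilon,\delta>0$, strictly feasible distortion levels, and a unique optimal input law that gives the eavesdropper positive mutual information. The converse extends to weighted sums of the secret and unprotected message lengths, where it is tight under one further condition.

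**Index Terms:** integrated sensing and communication, wiretap channel, finite blocklength converse, third-order asymptotics.

## I. Introduction

Integrated sensing and communication (ISAC) systems save spectrum by using one waveform both to carry data and to probe a target [2]. The target receives that waveform and can therefore eavesdrop [3]. Latency requirements also limit the blocklength [4], so the tolerated error and leakage affect how much can be sent.

Welling, Günlü, and Yener [1] studied this problem when transmitter actions influence the channel states. Their Theorem 1 gives the secrecy-distortion region for physically-degraded channels, with a noiseless echo and vanishing error and leakage. Their Theorem 2 is a finite blocklength inner bound with an unspecified logarithmic term. They leave the corresponding converse open.

Without sensing, the vanishing-error region is due to Csiszár and Körner [5], and strong converses for the secrecy capacity appear in [6], [7]. Average cost constraints are known to destroy the strong converse in channel coding [8]. Yang, Schaefer, and Poor [9] gave second-order wiretap bounds, which match for semi-deterministic channels but not in general. Cao [10] recently obtained second-order results for one-way secret keys from positive degraded observations, using thresholds chosen at the encoder and randomized allocations of the two tolerances. Wilde [11] treated private communication over the quantum erasure channel under a joint fidelity criterion, with remainder $O(\log^2n)$. Expansions with a bounded remainder are known for ordinary channel coding [12], [13]. We know of no published one for discrete wiretap channels with a noisy legitimate receiver.

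We strengthen both results of [1]. Theorem 1 gives the region for all $\epsilon+\delta<1$, with no degradedness and an arbitrary echo. Theorem 2, the main result, gives a finite blocklength expansion with a bounded remainder. It concerns per-waveform distortion constraints and positive, strictly less noisy channels, under the regularity conditions listed in the abstract.

The converse uses reverse hypercontractivity [15], as Liu, van Handel, and Verdú [14] do, and a grid of output laws as in [12]. Applied directly, reverse hypercontractivity loses a multiple of $\log n$. Lemmas 3 and 4 remove this loss, and Lemma 2 removes a similar loss from soft covering.

Section II describes the model. Sections III and IV treat the asymptotic and nonasymptotic limits.

## II. Problem Definition

All alphabets are finite and logarithms are natural. The message $M=(M_1,M_2)$ is uniform on $\mathcal M=\mathcal M_1\times\mathcal M_2$, and only $M_2$ is secret. Randomized encoders produce actions $A^n$ from $M$ and inputs $X^n$ from $(M,A^n)$. The memoryless channel is $P_{S_1S_2|A}P_{Y_1Y_2F|S_1S_2X}$, where $F$ is the echo. Put
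$$U=(A,X),\qquad Y=(Y_1,S_1),\qquad Z=(Y_2,S_2).$$
Together the encoders form an arbitrary kernel from $M$ to $U^n$. The legitimate receiver decodes $M$ from $Y^n$, deterministically without loss of generality. The target observes $Z^n$.

Write $W_1=P_{Y|U}$ and $W_2=P_{Z|U}$, and let $I_k(P)$ be the mutual information across $W_k$ with input law $P$. Letters are denoted by $a,b$ and words by $u,y,z$. The type of $u$ is $P_u$, and $p$ denotes pmfs induced by a code. The positive constants $c,C$ may change from line to line, but never depend on $n$ or on the code.

The transmitter estimates $S_j^n$ from $(U^n,F^n)$ under a bounded per-letter distortion $d_j$, $j=1,2$. Given $U^n=u$, the channel uses are independent. As in [2], letterwise estimation is therefore optimal, with expected distortion $\bar d_j(P_u)$, where
$$\bar d_j(P)=\sum_aP(a)\sum_f\min_{\hat s}\sum_sP_{S_jF|U}(s,f|a)\,d_j(s,\hat s).$$
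The *average* constraint, used in [1], is $\mathbb E\,\bar d_j(P_{U^n})\le D_j$. The *per-waveform* constraint is $\bar d_j(P_{U^n})\le D_j$ almost surely.

The *error* is $\Pr[\widehat M\ne M]$. The *leakage* is $\frac12\|P_{M_2Z^n}-P_{M_2}\Pi\|_1$ with $\Pi=P_{Z^n}$, as in [9]. Our achievability results use this $\Pi$. Our converses hold for every pmf $\Pi$, including the product reference in [1, Definition 3].

For $\Omega=(M,U^n)$, define
$$\varsigma(m_2,z)=\min\Big\{1,\frac{\Pi(z)}{p(z|m_2)}\Big\},$$
$$e_1(\omega)=\Pr[\widehat M\ne M|\Omega=\omega],\qquad e_2(\omega)=1-\mathbb E[\varsigma(M_2,Z^n)|\Omega=\omega].$$
The error equals $\mathbb Ee_1$ and the leakage equals $\mathbb Ee_2$.

**Definition 1.** The channel is *positive* if $W_1$ and $W_2$ have no zero entries. It is *strictly less noisy* if, for some $\eta_0<1$ and all input laws $P,P'$,
$$D(PW_2\|P'W_2)\le\eta_0\,D(PW_1\|P'W_1).\tag{1}$$
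It is *less noisy* if (1) holds with $\eta_0=1$. ◊

For example, take a physically-degraded channel in which $W_1$ and some column of $P_{Z|Y}$ have no zero entries. It is positive once impossible outputs are deleted. It is strictly less noisy by convexity of relative entropy.

## III. Asymptotic Performance Limits under Partial Secrecy

**Definition 2.** A tuple $(R_1,R_2,D_1,D_2)$ with $R_j\ge0$ is *$(\epsilon,\delta)$-achievable* if some sequence of codes with $n\to\infty$ has $\log|\mathcal M_j|\ge nR_j-o(n)$, error at most $\epsilon+o(1)$, leakage at most $\delta+o(1)$, and average distortions at most $D_j+o(1)$. ◊

Given the rates, let $\mathcal P_0$ be the set of all pmfs on $\mathcal U$, and let $\mathcal P_1$ consist of those with
$$R_1+R_2\le I_1(P).\tag{2}$$
Let $\mathcal P_2$ consist of those $P$ that admit a Markov chain $T-V-U-(Y,Z)$ with $U\sim P$ and
$$R_1+R_2\le I(V;Y),\qquad R_2\le I(V;Y|T)-I(V;Z|T).\tag{3}$$

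**Theorem 1.** Let $\epsilon,\delta\ge0$ and $\epsilon+\delta<1$. For every channel of Section II, $(R_1,R_2,D_1,D_2)$ is $(\epsilon,\delta)$-achievable if and only if there are $P_i\in\mathcal P_i$, $i=0,1,2$, such that
$$D_j\ge\epsilon\,\bar d_j(P_0)+\delta\,\bar d_j(P_1)+(1-\epsilon-\delta)\,\bar d_j(P_2),\qquad j=1,2.\tag{4}$$
One can take $|\mathcal T|\le|\mathcal U|+1$ and $|\mathcal V|\le(|\mathcal U|+1)^2$.

The three terms correspond to pure sensing, unprotected communication, and secure communication. For less noisy channels, $I(T;Y)\ge I(T;Z)$ and $I(U;Y|V)\ge I(U;Z|V)$, so constant $T$ and $V=U$ are optimal in (3). Setting $\epsilon=\delta=0$ then recovers the region of [1, Theorem 1]. Every $\epsilon>0$ strictly lowers the least achievable $D_j$, unless it already equals $\min_P\bar d_j(P)$.

*Proof.* Include $T$ in $V$. Apply the support lemma [20] to $T$, and then to $V$ given $T$, each time preserving the input law and two information terms. This gives the cardinality bounds. Hence $\mathcal P_2\subseteq\mathcal P_1\subseteq\mathcal P_0$ are compact. They are convex because $I_1$ is concave and $T$ can include a time-sharing variable.

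*Achievability Proof:* The case $R_1=R_2=0$ is trivial. Otherwise, choose a mode in $\{0,1,2\}$ with probabilities $\epsilon,\delta,1-\epsilon-\delta$, independently of $M$. Since $W_1$ has positive capacity, a header of length $\lceil\sqrt n\rceil$ conveys the mode with vanishing error. Mode 0 sends a fixed word whose type tends to $P_0$. Mode 1 uses a channel code with input law $P_1$.

Mode 2 uses a channel code with input law $P_2$ if $R_2=0$, and otherwise the superposition code of [5]. For small $\eta>0$, draw cloud centers from $P_T$ at rate $(I(T;Y)-\eta)^+$ and satellites from $P_{V|T}$ at rate $I(V;Y|T)-\eta$. Split each cloud into equal bins, indexed by $M_2$ at rate $R_2-2\eta$. The message $M_1$ and private randomness select the cloud and the position in the bin. The chosen satellite is passed through $P_{U|V}$.

By (3), each bin has rate above $I(V;Z|T)$. The packing lemma and conditional soft covering [17], [20] make the expected error and leakage vanish. The expected distance of $P_{U^n}$ from $P_2$ also vanishes, so one codebook has all three properties.

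The mixture has error at most $\epsilon+o(1)$ and, by convexity, leakage at most $\delta+o(1)$. Its distortions tend to the right side of (4). Let $\eta\to0$.

*Converse Proof:* We sort the values of $\Omega$ into the same three modes. The argument combines a variance bound in the spirit of [19] with a change of measure as in [7].

**Lemma 1.** For any code, with $R_j=\frac1n\log|\mathcal M_j|$, the values of $\Omega$ have a partition $\mathcal E_0,\mathcal E_1,\mathcal E_2$ such that
$$\mathbb E[(1-e_1)1_{\mathcal E_0}]\le C/\sqrt n,\qquad \mathbb E[(1-e_2)1_{\mathcal E_1}]\le C/\sqrt n.\tag{5}$$
Types occurring in $\mathcal E_1$ satisfy (2), and types occurring in $\mathcal E_2$ satisfy (3), after $Cn^{-1/4}$ is added to the right sides.

*Proof.* Let $J$ be $M$, $M_2$, or a constant, and let $Y_{\sim i}$ omit coordinate $i$. The outputs are independent given $\Omega$, so the Efron–Stein inequality gives
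$$\mathbb E\operatorname{Var}[\log p(Y^n|J)\mid\Omega]\le\sum_i\mathbb E\log^2p(Y_i|Y_{\sim i},J)\le Cn.$$
The last step holds because $x\log^2x$ is bounded on $(0,1]$. The same bound holds for $Z^n$. Put
$$\xi_1=-\log p(M|Y^n),\qquad \xi_2=\log\frac{p(Z^n|M_2)}{p(Z^n)},\qquad\bar\xi_k=\mathbb E[\xi_k|\Omega],$$
and $t=n^{3/4}$. Chebyshev's inequality gives $\Pr[|\xi_k-\bar\xi_k|>t]\le C/\sqrt n$. Direct summation gives
$$\Pr[\widehat M=M,\ \xi_1>t]\le e^{-t},\qquad\mathbb E[\varsigma\,1\{\xi_2>t\}]\le e^{-t}.$$
Thus (5) holds for $\mathcal E_0=\{\bar\xi_1>2t\}$ and $\mathcal E_1=\{\bar\xi_1\le2t<\bar\xi_2\}$. Let $\mathcal E_2$ be the rest. Split $\mathcal E_1$ and $\mathcal E_2$ by type, and move every piece of probability below $(n+1)^{-|\mathcal U|-1}$ to $\mathcal E_0$. This preserves (5).

Condition on a remaining piece, of type $P$. The channel stays memoryless, the message entropies fall by at most $C\log n$, and $H(M|Y^n)\le\mathbb E\xi_1\le2t$. Hence
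$$n(R_1+R_2)\le I(M;Y^n)+Ct\le nI_1(P)+Ct.$$
On a piece of $\mathcal E_2$ we also have $I(M_2;Z^n)\le\mathbb E\xi_2+C\log n\le Ct$. Therefore
$$nR_2\le H(M|Z^n)+Ct\le I(M;Y^n)-I(M;Z^n)+Ct.$$
Take an independent uniform index $i$, and set $T=(i,Y^{i-1},Z_{i+1}^n)$, $V=(M,T)$ and $U=U_i\sim P$. The chain rule and the Csiszár sum identity give (3) with the stated slack. ∎

Apply the lemma to an achieving sequence. Along a subsequence, $\Pr[\mathcal E_i]\to q_i$, where $q_0\le\epsilon$ and $q_1\le\delta$ by (5). In particular $q_2>0$. By compactness, the types in $\mathcal E_i$ approach $\mathcal P_i$ uniformly, and $\mathcal P_2$ is nonempty. A limit point of $\mathbb EP_{U^n}$ therefore lies in
$$q_0\mathcal P_0+q_1\mathcal P_1+q_2\mathcal P_2\subseteq\epsilon\mathcal P_0+\delta\mathcal P_1+(1-\epsilon-\delta)\mathcal P_2.$$
The inclusion holds because the sets are convex and nested. Linearity of $\bar d_j$ gives (4). ∎

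## IV. Nonasymptotic Performance Limits under Partial Secrecy

**Definition 3.** For $\theta\in(0,1]$, the *weighted length* of a code is
$$\Lambda=\log|\mathcal M_2|+(1-\theta)\log|\mathcal M_1|.$$
Let $\Lambda_n^*$ be its maximum over length-$n$ codes with error at most $\epsilon$, leakage at most $\delta$, and per-waveform distortions at most $D_1,D_2$. ◊

The value $\theta=1$ gives the largest secret message. Other values give supporting lines of the rate region. Put
$$\mathcal P_D=\{P:\bar d_j(P)\le D_j,\ j=1,2\},\qquad\mathsf C_\theta=\max_{P\in\mathcal P_D}\,[I_1(P)-\theta I_2(P)].$$
For a maximizer $P^*$, define
$$\sigma_k^2=\sum_aP^*(a)\operatorname{Var}_{b\sim W_k(\cdot|a)}\Big[\log\frac{W_k(b|a)}{P^*W_k(b)}\Big].$$
With $Q$ the standard normal tail, let
$$G(\epsilon,\delta)=\min_{\substack{0\le q_0<\epsilon\\0\le q_1<\delta}}\Big[\sigma_1Q^{-1}\Big(\frac{\epsilon-q_0}{1-q_0-q_1}\Big)+\theta\sigma_2Q^{-1}\Big(\frac{\delta-q_1}{1-q_0-q_1}\Big)\Big].\tag{6}$$

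**Theorem 2.** Let the channel be positive and strictly less noisy. Let $\theta\in(0,1]$, $\epsilon,\delta>0$ and $\epsilon+\delta<1$. Suppose that some pmf meets both distortion constraints strictly, that $P^*$ is unique, and that $I_2(P^*)>0$. Then
$$\Lambda_n^*\le n\mathsf C_\theta-\sqrt n\,G(\epsilon,\delta)+\tfrac12\log n+O(1).\tag{7}$$
Equality holds in (7) in each of the following cases:

- (a) $\theta=1$;
- (b) $P^*$ does not maximize $I_1$ on $\mathcal P_D$;
- (c) the minimum in (6) is attained with $q_1=0$.

For $\theta=1$, the choice $q_0=q_1=0$ gives the achievable coefficient of [9], and $q_0$ expresses the trade of reliability for secrecy in [9, Theorem 10]. Suppose that
$$\epsilon=\delta\le\frac{\min\{\sigma_1,\theta\sigma_2\}}{\sigma_1+\theta\sigma_2}.\tag{8}$$
Then Lemma 5 below shows that (c) holds and that $G=(\sigma_1+\theta\sigma_2)Q^{-1}(\epsilon)$.

If $P^*$ meets both distortion constraints strictly, concavity of $I_1-\theta I_2$ makes it the unique unconstrained maximizer. The converse can then be applied with the constraints removed. In this situation Theorem 2 also holds under the average constraints of [1].

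*Proof.* There are three stages.

1. We construct codes that lose only a constant in packing and in covering.
2. We show that every code assigns to each value of $\Omega$ a decoding threshold and a secrecy threshold, and that these bound $\Lambda$.
3. We apply the Berry–Esseen theorem to the thresholds and average over $\Omega$.

Throughout, $n$ is large. A pmf is *near* if it is within a small fixed distance of $P^*$, and a word is near if its type is. For a near reference pmf $P$ and a channel $W_k$, put
$$\nu_k=(PW_k)^n,\qquad\imath_k(u,o)=\log\frac{W_k^n(o|u)}{\nu_k(o)},\qquad\mathcal L_k(u,t)=\{o:t\le\imath_k(u,o)<t+1\}.$$
We call $\mathcal L_k(u,t)$ a *layer*. A product law is *spread* if each factor gives each letter probability at least $c$. The *oscillation* of a function is its maximum minus its minimum.

We use the following form of Esseen's concentration bound [18].

**(E)** If independent vectors in $\mathbb R^d$ have norm at most $C$, and their sum has covariance at least $cn$ times the identity, then the sum lies in any given unit cube with probability at most $Cn^{-d/2}$.

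Indeed, Esseen's inequality bounds this probability by a multiple of the integral of the modulus of the characteristic function over a small fixed ball. On that ball the modulus is at most $e^{-cn\|x\|^2}$.

Since $I_2(P^*)>0$, two letters in the support of $P^*$ have different rows in $W_2$, and by (1) also in $W_1$. For each $k=1,2$, at least one of these letters $a$ makes the oscillation of $\log(W_k(\cdot|a)/PW_k)$ at least $c$. Thus $\sigma_k>0$, and for near $u$ at least $cn$ summands of $\imath_k(u,\cdot)$ have oscillation at least $c$. By (E),
$$\mu(\mathcal L_k(u,t))\le C/\sqrt n\quad\text{for near }u,\text{ all }t,\text{ and spread }\mu.\tag{9}$$

### A. Achievability Proof

Let $P$ be an $n$-type with the support of $P^*$ and $\|P-P^*\|=O(1/n)$. Use it as the reference, and let $r$ be its support size. Words of type $P$ exceed the total distortion budgets by at most a constant. By strict feasibility, a fixed suffix of bounded length repairs this. The suffix changes (7) by $O(1)$, so we ignore it. Codewords are drawn independently and uniformly from the type class of $P$.

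*Packing.* Suppose $y$ contains every letter at least $cn$ times, which fails with exponentially small probability. Draw $u$ from the product posterior of $P\times W_1$ given $y$. Consider the vector formed by $r-1$ letter counts of $u$ and by $\imath_1(u,y)$.

Its covariance is at least $cn$ times the identity. To see this, suppose $\alpha_a+\beta\log W_1(b|a)$, with one $\alpha_a$ fixed at zero, is constant in $a$ for every $b$. Two rows differ, so $\beta=0$, and then $\alpha=0$.

Apply (E), sum over layers, and divide by the $P^n$-probability of the type class, which is at least $cn^{-(r-1)/2}$. An independent codeword $\bar U^n$ then satisfies
$$\Pr[\imath_1(\bar U^n,y)\ge t]\le Ce^{-t}/\sqrt n.$$
By the random coding union bound [16] and (9), a codebook of size $N$ has expected maximum likelihood error at most
$$\mathbb E\min\{1,CNe^{-\imath_1}/\sqrt n\}+e^{-cn}\le\Pr[\imath_1<\log N-\tfrac12\log n]+C/\sqrt n.\tag{10}$$

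*Covering.* Let $\bar p$ be the output law of $W_2^n$ when the input is uniform on the type class.

**Lemma 2.** Let $t=\log L=nI_2(P)+O(\sqrt n)$. The output law $p_L$ of $L$ equally likely random codewords satisfies
$$\tfrac12\mathbb E\|p_L-\bar p\|_1\le\Pr[\imath_2>t]+C/\sqrt n.$$

*Proof.* Put $\chi(z)=1+n\|P_z-PW_2\|^2$ and $w(z)=\Pr[Z^n=z,\ \imath_2>t]$. We first show that, for suitable constants,
$$w(z)\ge e^{-C_2\chi(z)}\nu_2(z)\qquad\text{if }\chi(z)\le c_2n.\tag{11}$$

Let $s=|\mathcal Z|$, and consider integer $r\times s$ tables with margins $nP$ and $nP_z$. Round $nP(a)W_2(b|a)$ in an $(r-1)\times(s-1)$ subtable, add arbitrary integers from $[0,\sqrt n]$ to its entries, and complete the margins. This gives at least $n^{(r-1)(s-1)/2}$ tables within $C\sqrt{n\chi}$ of the mean table.

Some $2\times2$ submatrix of $W_2$ has cross ratio different from one. Adding a suitable multiple, of order $\sqrt{n\chi}$, of the corresponding $\pm1$ pattern preserves the margins and forces $\imath_2>t$. All entries remain positive if $c_2$ is small.

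By Stirling's formula, each resulting joint type has probability at least $n^{-r(s-1)/2}e^{-C\chi}$. The type class of $z$ has $\nu_2$-probability at most $Cn^{-(s-1)/2}$. Both $w$ and $\nu_2$ are constant on that class, so (11) follows.

Call $(u,z)$ *kept* if $\chi(z)\le c_2n$ and $\imath_2(u,z)+C_2\chi(z)\le t$. Let $S(z)$ be the contribution of kept pairs to $p_L(z)$. Then
$$\tfrac12\|p_L-\bar p\|_1\le\sum_z(\bar p-S)^+=1-\sum_zS+\sum_z(S-\bar p)^+.$$
We have $\mathbb ES(z)\le\bar p(z)-w(z)$, and $(x-w)^+\le x^2/(4w)$ for real $x$ and $w>0$. For $\chi(z)\le c_2n$, (11) therefore gives
$$\mathbb E(S(z)-\bar p(z))^+\le\frac{\operatorname{Var}S(z)}{4w(z)}\le\mathbb E\big[W_2^n(z|U^n)\,e^{\imath_2(U^n,z)+C_2\chi(z)-t}\,1_{\rm kept}\big].$$
Summing over $z$ yields
$$\tfrac12\mathbb E\|p_L-\bar p\|_1\le e^{-cn}+\mathbb E\min\{1,e^{\imath_2+C_2\chi-t}\}.\tag{12}$$

Next, for small $c$ and every $t'$,
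$$\mathbb E[e^{c\chi(Z^n)}1\{t'\le\imath_2<t'+1\}]\le C/\sqrt n.\tag{13}$$
To prove this, fix $u$ and divide the positions of each letter evenly between two sets. Then $\sqrt n(P_{Z^n}-PW_2)=\xi+\xi'$, with independent and uniformly sub-Gaussian terms. Use $e^{c\|\xi+\xi'\|^2}\le e^{4c\|\xi\|^2}+e^{4c\|\xi'\|^2}$. For each summand, apply (E) to the positions on which it does not depend.

On $\{\imath_2\le t\}$, bound the minimum in (12) by $e^{\vartheta(\imath_2+C_2\chi-t)}$ for a small fixed $\vartheta>0$. Summing (13) over layers bounds this contribution by $C/\sqrt n$. ∎

*The code.* Take a minimizer $(q_0,q_1)$ of (6), with $q_1=0$ in case (c). Let $\epsilon',\delta'$ be the two fractions in (6). For a large constant $h$, choose sizes so that, up to rounding,
$$\log(|\mathcal M_2|L)=nI_1(P)-\sqrt n\,\sigma_1Q^{-1}(\epsilon')+\tfrac12\log n-h,$$
$$\log L=nI_2(P)+\sqrt n\,\sigma_2Q^{-1}(\delta')+h.$$
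Give each $m_2$ a bin of $L$ codewords. If $\theta<1$, the position in the bin is $M_1$. If $\theta=1$, it is private randomness and $|\mathcal M_1|=1$. In both cases $\Lambda=\log(|\mathcal M_2|L)-\theta\log L$, as required by (7).

By (10), Lemma 2, and the Berry–Esseen theorem, $h$ can be chosen so that two bounds hold in expectation. The error is at most $\epsilon'-n^{-1/2}$, and the total variation distance of a bin's output from $\bar p$ is at most $\delta'-n^{-1/2}$.

By (1), $I_1(P^*)>I_2(P^*)$, so $|\mathcal M_2|$ grows exponentially. The average of the bin distances has variance at most $1/|\mathcal M_2|$. The output of the whole codebook is also exponentially close to $\bar p$ in expectation. Indeed, truncation and Cauchy–Schwarz bound that distance by $\Pr[\imath_2>\gamma]+(e^\gamma/(|\mathcal M_2|L))^{1/2}$, and we take $\gamma=n(I_1(P)+I_2(P))/2$. Hence the leakage is at most $\delta'$ with probability at least $1-1/n$.

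The transmitter uses this code with probability $1-q_0-q_1$. With probability $q_0$ it sends a fixed feasible word. With probability $q_1$ it uses an independent constant-composition code for $M$, whose type is feasible and has mutual information exceeding $\frac1n\log|\mathcal M|$ by a constant. Such a type exists in cases (a) and (b), and is not needed in case (c).

The decoder first searches this second codebook for a word with information density at least $\log|\mathcal M|+n\eta$, for small $\eta>0$. If there is none, it decodes in the first codebook. The true word of the second code misses the threshold with exponentially small probability. For any $y$, some independent word passes it with probability at most $(n+1)^{|\mathcal U|}e^{-n\eta}$.

The expected total error is thus at most $\epsilon-c/\sqrt n$. It stays below $\epsilon$ after conditioning on the leakage event above. On that event the total leakage is at most $q_1+(1-q_0-q_1)\delta'=\delta$. So some code meets both constraints.

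### B. Converse Proof

We slightly weaken the legitimate receiver and slightly strengthen the eavesdropper. On either output alphabet, let $K$ keep a letter with probability $1-\tau$ and otherwise replace it by a uniform letter. Define
$$W_-=W_1K,\qquad W_+K=W_2.$$
For small $\tau>0$, $W_+$ is a channel with positive entries. The formula
$$D(\mu\|\mu')=\int_0^1(1-x)\sum_b\frac{(\mu(b)-\mu'(b))^2}{x\mu(b)+(1-x)\mu'(b)}\,dx$$
shows that each divergence in (1) changes by a uniform factor $1+O(\tau)$. Fix $\tau$ so small that $W_-$ is less noisy than $W_+$. Then $W_-^n$ is less noisy than $W_+^n$, by the chain rule applied to one coordinate at a time.

Convexity gives $I_2\le(1-\tau)I_+$, so $\zeta=(I_+(P^*)-I_2(P^*))/4$ is positive. Put $j_{\max}=n(I_2(P^*)+\zeta)-1$. If the neighborhood defining "near" is small enough, Hoeffding's inequality gives, for near $u$,
$$\Pr[\imath_2>j_{\max}\mid u]+\Pr[\imath_+<n(I_+(P^*)-\zeta)\mid u]\le e^{-cn}.\tag{14}$$

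**Lemma 3.** Let $(O_i,O_i')$ be independent pairs whose joint pmfs have all entries at least $c$. Let $\mathcal B$ lie in a layer $\mathcal L_k(u,t)$, with $u$ near and $k\in\{1,2\}$. If $\ell\ge1$ and $\Pr[O^n\in\mathcal B]\ge e^{-\ell}/\sqrt n$, then
$$\mathbb E\log\Pr[O^n\in\mathcal B\mid O'^n]\ge-\tfrac12\log n-C\ell.$$

*Proof.* Let the operator $\mathsf T$ resample each coordinate from $P_{O_i}$ independently with probability $\alpha$. Reverse hypercontractivity for this operator [15], [14] states that, for $f\ge0$,
$$\mathbb E\log\mathsf Tf\ge\alpha^{-1}\log\mathbb Ef^\alpha.$$
For a small constant $\alpha$, we can write
$$P_{O_i|O_i'}=(1-\alpha)^2N_i+\big(1-(1-\alpha)^2\big)P_{O_i},$$
where the kernel $N_i$ maps $P_{O_i'}$ to $P_{O_i}$. The conditional probability in the lemma is then $(\bigotimes_iN_i)\mathsf T^21_{\mathcal B}$. By Jensen's inequality, its expected logarithm is at least $\mathbb E\log\mathsf T^21_{\mathcal B}$.

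By (9), $f=\sqrt n\,\mathsf T1_{\mathcal B}/C$ takes values in $[0,1]$. Hence $\mathbb Ef^\alpha\ge\mathbb Ef\ge e^{-\ell}/C$. Apply reverse hypercontractivity to this $f$. ∎

Fix a code, with decoding sets $\mathcal D_m$ for $M$ and $\mathcal D_{m_2}$ for $M_2$.

**Lemma 4.** Fix a near reference pmf and $\ell\ge1$. Let $\mathcal G$ be a set of values $\omega=(m,u)$ with $u$ near and $\Pr[\mathcal G]\ge e^{-\ell}$. Suppose each $\omega\in\mathcal G$ has integers $j_1(\omega)$ and $j_2(\omega)\le j_{\max}$, and sets
$$\mathcal B_1(\omega)\subseteq\mathcal L_1(u,j_1)\cap\mathcal D_m,\qquad\mathcal B_2(\omega)\subseteq\mathcal L_2(u,j_2)\cap\{z:p(z|m_2)\le e^\ell\Pi(z)\},$$
with $W_k^n(\mathcal B_k|u)\ge e^{-\ell}/\sqrt n$ for $k=1,2$. Then
$$\Lambda\le\mathbb E[j_1-\theta j_2\mid\mathcal G]+\tfrac12\log n+C_1\ell,$$
where $C_1$ does not depend on $\ell$, $\mathcal G$, or the reference.

*Proof.* Expectations and information quantities are conditioned on $\mathcal G$, and $\tilde p$ denotes conditioned pmfs. Generate words $Y_-$ and $Z_+$ through the chains $U^n\to Y^n\to Y_-$ and $U^n\to Z_+\to Z^n$. The last link of each chain is $K^n$. For $J\in\{M,M_2\}$, put
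$$\Delta_-(J)=\mathbb E\imath_--I(J;Y_-)=I(U^n;Y_-|J)+D(\tilde p_{Y_-}\|\nu_-).$$
Define $\Delta_+(J)$ in the same way from $Z_+$. Both terms on the right are averages of divergences between output laws. The less noisy relation therefore gives
$$\Delta_-(J)\ge\Delta_+(J)\ge0.\tag{15}$$

*Bound from reliability.* The reverse kernel $\nu(y|y_-)=\nu_1(y)K^n(y_-|y)/\nu_-(y_-)$ satisfies
$$\nu(y|y_-)=p(y|u,y_-)\,e^{\imath_-(u,y_-)-\imath_1(u,y)}.$$
The numbers $\nu(\mathcal D_J|y_-)$ form a pmf on the values of $J$, and $\mathcal D_J\supseteq\mathcal B_1$. Lemma 3 gives
$$H(J|Y_-)\le-\mathbb E\log\nu(\mathcal D_J|Y_-)\le\mathbb E[j_1-\imath_-]+\tfrac12\log n+C\ell.$$
If $\mathcal J$ is the alphabet of $J$, then $H(J)\ge\log|\mathcal J|-\ell$. Hence
$$\log|\mathcal J|\le\mathbb Ej_1-\Delta_-(J)+\tfrac12\log n+C\ell.\tag{16}$$

*Bound from secrecy.* We claim that
$$\Delta_+(M_2)\ge\mathbb Ej_2-C\ell.\tag{17}$$
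The lemma then follows by weighting (16) with $1-\theta$ for $J=M$ and with $\theta$ for $J=M_2$, and using (15).

Put $\beta=\sqrt n\,K^n(\mathcal B_2(\Omega)|Z_+)$. Lemma 3 gives $\mathbb E\log\beta\ge-C\ell$. Draw $Z'$ from $K^n(\cdot|Z_+)$ conditioned on $\mathcal B_2(\Omega)$. Summing first over $Z_+$ gives
$$\mathbb E\Big[\beta\,\frac{p_{Z_+|M_2}(Z_+|M_2)}{W_+^n(Z_+|U^n)}\,\frac{W_2^n(Z'|U^n)}{p_{Z^n|M_2}(Z'|M_2)}\,\Big|\,\omega\Big]=\sqrt n\,W_2^n(\mathcal B_2|u)\le C.$$
Apply Jensen's inequality and the defining properties of $\mathcal B_2$. Replacing $p_{Z_+|M_2}$ by $\tilde p_{Z_+|M_2}$ costs a conditional divergence of at most $\ell$. With $f=\Pi/\nu_2$, we obtain
$$I(U^n;Z_+|M_2)\ge\mathbb Ej_2-\mathbb E\log f(Z')-C\ell.$$
Let $g=\tilde p_{Z_+}/\nu_+$. To prove (17), it remains to show that
$$\mathbb E\log f(Z')\le\mathbb E\log g(Z_+)+C\ell.\tag{18}$$

*A second moment estimate.* Write $o$ for a value of $Z_+$, and now let $\nu(o,z)=\nu_+(o)K^n(z|o)$. Let $\phi(\omega,o,z)$ indicate that $z\in\mathcal B_2(\omega)$ and $\imath_+(u,o)\ge n(I_+(P^*)-\zeta)$. Define
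$$\Phi(z)=\sum_{o,\omega}\nu(o|z)\sqrt{g(o)}\,\tilde p(\omega|o)\,\phi(\omega,o,z).$$
We show that $\mathbb E_\nu\Phi^2\le C/n$ by expanding the square over $(o,\omega)$ and $(o',\omega')$.

For this step, identify input letters with equal rows in $W_2$. They also have equal rows in $W_+$, so $\imath_2$ and $\imath_+$ are unaffected. Call $u,u'$ *linked* if each row and each column of their table of joint counts has at most one entry of size at least $\eta n$. A word linked to $u$ agrees with a letterwise image of $u$ outside at most $|\mathcal U|^2\eta n$ positions. For a small fixed $\eta$, at most $e^{n\zeta}$ words are therefore linked to $u$.

Suppose $u,u'$ are not linked. After possibly exchanging them, two pairs $(a,a')$ and $(a,a'')$ with $a'\ne a''$ each occur at least $\eta n$ times. Write $\psi_a=\log(W_2(\cdot|a)/PW_2)$. Some pair $(a_0,a_0')$, with $\psi_{a_0}$ of oscillation at least $c$, also occurs at least $cn$ times. Suppose that
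$$x\psi_a+x'\psi_{a'},\qquad x\psi_a+x'\psi_{a''},\qquad x\psi_{a_0}+x'\psi_{a_0'}$$
all have oscillation at most $t$. Subtracting the first two gives $|x'|\le Ct$, and the third then gives $|x|\le Ct$. Thus, under any spread law, $(\imath_2(u,\cdot),\imath_2(u',\cdot))$ has covariance at least $cn$ times the identity. By (E), $\mathcal B_2(\omega)\cap\mathcal B_2(\omega')$ has probability at most $C/n$ under such a law.

For fixed $o,o'$, the function $z\mapsto\nu_2(z)\nu(o|z)\nu(o'|z)$ is a multiple of a spread law. The unlinked pairs therefore contribute at most
$$\frac Cn\sum_z\nu_2(z)\Big(\sum_o\nu(o|z)\sqrt{g(o)}\Big)^2\le\frac Cn\,\mathbb E_\nu g=\frac Cn.$$

For linked pairs, symmetry and $\sqrt{g(o)g(o')}\le\frac12(g(o)+g(o'))$ let us replace the square root by $g(o)$. The condition $\phi(\omega',o',z)=1$ forces
$$\imath_+(u',o')-\imath_2(u',z)\ge2n\zeta.$$
For fixed $u'$ and $z$, the exponential of the left side has mean one under $\nu(o'|z)$. Markov's inequality and a union bound over the linked words show that these pairs contribute at most $e^{n\zeta}e^{-2n\zeta}\mathbb E_\nu g=e^{-n\zeta}$. Hence $\mathbb E_\nu\Phi^2\le C/n$.

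Put $\Theta=\beta\sqrt{f(Z')/g(Z_+)}$. Since $\mathbb E_\nu f=1$, Cauchy–Schwarz gives
$$\mathbb E[\Theta\,\phi(\Omega,Z_+,Z')]=\sqrt n\,\mathbb E_\nu[\sqrt f\,\Phi]\le C.$$
Positivity gives $\Theta\le e^{Cn}$, and (14) gives $\Pr[\phi(\Omega,Z_+,Z')=0]\le e^{-cn}$. Therefore
$$\mathbb E\log\Theta\le\log(1+\mathbb E[\Theta\phi])+Cne^{-cn}\le C.$$
Together with $\mathbb E\log\beta\ge-C\ell$, this proves (18). ∎

*Thresholds.* Group the near types into cells according to the integer vector $\lfloor\sqrt n(P_u-P^*)\rfloor$. In each cell, use one of its types as the reference. Let $C_0\ge1$ be a constant valid in (9) for the laws $W_k^n(\cdot|u)$. For $\omega=(m,u)$ with $u$ near, and integer $j$, define $\ell_1(j),\ell_2(j)\in[0,\infty]$ by
$$W_1^n(\mathcal D_m\cap\mathcal L_1(u,j)|u)=\frac{C_0e^{-\ell_1(j)}}{\sqrt n},\qquad\sum_{z\in\mathcal L_2(u,j)}W_2^n(z|u)\varsigma(m_2,z)=\frac{C_0e^{-\ell_2(j)}}{\sqrt n}.$$
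With $\Gamma=2C_1/\theta$, set
$$\gamma_1=\min_j\,[j+\Gamma\ell_1(j)],\qquad\gamma_2=\max_{j\le j_{\max}}[j-\Gamma\ell_2(j)].$$
The first layer masses decay geometrically below $\gamma_1$. The second decay geometrically between $\gamma_2$ and $j_{\max}$. With (9) and (14), this gives
$$e_1(\omega)\ge\Pr[\imath_1<\gamma_1|u]-\frac C{\sqrt n},\qquad e_2(\omega)\ge\Pr[\imath_2>\gamma_2|u]-\frac C{\sqrt n}.\tag{19}$$

Put $\Xi=\Lambda-\frac12\log n-\gamma_1+\theta\gamma_2$, which is $-\infty$ if a threshold is infinite. Otherwise let $j_1,j_2$ attain the thresholds. Fix a cell, $t\ge0$, and an integer $i\ge0$. Let $\mathcal G$ consist of the $\omega$ in this cell with $\Xi>t$ and $\lfloor\ell_1(j_1)+\ell_2(j_2)\rfloor=i$. Suppose its probability $\pi$ is positive.

Take $\mathcal B_1=\mathcal D_m\cap\mathcal L_1(u,j_1)$. Let $\mathcal B_2$ be the part of $\mathcal L_2(u,j_2)$ where $\varsigma\ge\frac12e^{-\ell_2(j_2)}$. It has probability at least $e^{-\ell_2(j_2)}/(2\sqrt n)$. Thus Lemma 4 applies with $\ell=i+2+\log(1/\pi)$. On $\mathcal G$,
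$$j_1-\theta j_2\le\Lambda-\tfrac12\log n-t-2C_1i,$$
so the lemma yields $\pi\le e^{2-i-t/C_1}$.

Let $\rho=1+\sqrt n\|P_u-P^*\|$, which differs from the norm of the cell index by at most a constant. Sum over $i$, integrate over $t$, and sum over cells. For every fixed $c>0$, we get
$$\mathbb E[1_{\rm near}(\Xi-c\rho^2)^+]\le C.\tag{20}$$

*Quadratic loss away from $P^*$.* Define the linear function
$$l(P)=\sum_aP(a)\big[D(W_1(\cdot|a)\|P^*W_1)-\theta D(W_2(\cdot|a)\|P^*W_2)\big].$$
Then
$$I_1(P)-\theta I_2(P)=l(P)-\big[D(PW_1\|P^*W_1)-\theta D(PW_2\|P^*W_2)\big].$$
The bracket is $O(\|P-P^*\|^2)$, so optimality of $P^*$ implies $l\le\mathsf C_\theta$ on $\mathcal P_D$. By (1) and Pinsker's inequality, the bracket is at least $c\|(P-P^*)W_1\|_1^2$.

On the polytope $\mathcal P_D$, the function $\mathsf C_\theta-l(P)+\|(P-P^*)W_1\|_1$ is nonnegative and piecewise linear. By uniqueness it vanishes only at $P^*$, so it is at least $c\|P-P^*\|$. Consequently
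$$I_1(P)-\theta I_2(P)\le\mathsf C_\theta-c\|P-P^*\|^2\qquad\text{on }\mathcal P_D.\tag{21}$$

**Lemma 5.** The minimum in (6) is attained, and $G$ is locally Lipschitz. There are $\lambda_1,\lambda_2>0$ with sum one such that $\kappa=\lambda_1\epsilon+\lambda_2\delta$ is at most $\min\{\lambda_1,\lambda_2\}$ and, for all real $v_1,v_2$,
$$\lambda_1Q(v_1)+\lambda_2Q(v_2)\ge\kappa-\sigma_1^{-1}(\sigma_1v_1+\theta\sigma_2v_2-G)^+.\tag{22}$$
Under (8), $q_0=q_1=0$ is a minimizer.

*Proof.* The fractions $\epsilon',\delta'$ in (6) have sum at most $\epsilon+\delta<1$. The objective therefore tends to infinity when either fraction tends to zero. So minimizers exist and keep both fractions away from zero, locally uniformly in $(\epsilon,\delta)$. Reusing a minimizer at a nearby pair gives the Lipschitz property.

At a minimizer, put $v_1^*=Q^{-1}(\epsilon')$ and $v_2^*=Q^{-1}(\delta')$. Let $(\lambda_1,\lambda_2)$ be proportional to $(\sigma_1/\varphi(v_1^*),\ \theta\sigma_2/\varphi(v_2^*))$, where $\varphi$ is the normal density. Put $\kappa'=\lambda_1\epsilon'+\lambda_2\delta'$.

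The derivatives of the objective in $q_0$ and $q_1$ are positive multiples of $\lambda_1-\kappa'$ and $\lambda_2-\kappa'$. Each is nonnegative, and it vanishes if its variable is positive. Hence $\kappa'\le\min\{\lambda_1,\lambda_2\}$ and
$$\kappa=q_0\lambda_1+q_1\lambda_2+(1-q_0-q_1)\kappa'=\kappa'.$$

Let $\Psi(v_1)$ be the left side of (22) on the line $\sigma_1v_1+\theta\sigma_2v_2=G$. It equals $\kappa$ at $v_1^*$, and its two limits are $\lambda_1$ and $\lambda_2$. Its derivative has the sign of
$$v_1^2-v_2^2-(v_1^*)^2+(v_2^*)^2,$$
a polynomial in $v_1$ of degree at most two that vanishes at $v_1^*$.

If $\Psi<\kappa$ somewhere, its minimum occurs at a second root, and both roots are simple. Then $v_1^*$ is a strict local maximum. On the side away from the second root, $\Psi$ falls to a limit below $\kappa$, which is impossible. So $\Psi\ge\kappa$. Since $Q$ is decreasing and 1-Lipschitz, (22) follows.

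Under (8), the derivative conditions hold at $q_0=q_1=0$. The same argument proves (22) with $G$ replaced by the objective value at that point. Any pair $(q_0,q_1)$ with a smaller value would have $\lambda_1\epsilon'+\lambda_2\delta'>\kappa$. It would follow that $\lambda_1\epsilon+\lambda_2\delta>\kappa$, a contradiction. ∎

*Completion.* Fix a large constant $h$. Apply Lemma 5 at $(\epsilon+h/\sqrt n,\ \delta+h/\sqrt n)$, obtaining $G_n,\lambda_1,\lambda_2,\kappa$. Suppose an admissible code has
$$\Lambda\ge n\mathsf C_\theta-\sqrt n\,G_n+\tfrac12\log n.\tag{23}$$
The constants below do not depend on $h$ once $n$ is large.

For near $u$ and finite thresholds, put
$$v_1=\frac{nI_1(P_u)-\gamma_1}{\sigma_1\sqrt n},\qquad v_2=\frac{\gamma_2-nI_2(P_u)}{\sigma_2\sqrt n}.$$
The reference is within $C/\sqrt n$ of $P_u$. Given $u$, the mean of $\imath_k$ is therefore $nI_k(P_u)+O(1)$. Its standard deviation is $\sigma_k\sqrt n/\alpha_k$, where $\alpha_k\in[\frac12,2]$ and $|\alpha_k-1|\le C\rho/\sqrt n$. By (19) and the Berry–Esseen theorem, for any fixed $\eta>0$,
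$$e_k\ge Q(\alpha_kv_k)-C/\sqrt n\ge Q(v_k+\eta\rho^2/\sqrt n)-C/\sqrt n.$$
The second step follows from monotonicity if $C|v_k|\le\eta\rho$. Otherwise $\rho\le C|v_k|/\eta$, and then $|Q(\alpha_kv_k)-Q(v_k)|\le Cv_k^2e^{-v_k^2/8}/\sqrt n$.

By (21) and (23),
$$\sqrt n\,(\sigma_1v_1+\theta\sigma_2v_2-G_n)\le\Xi-c\rho^2+C.$$
For small $\eta$, (22) now gives
$$\lambda_1e_1+\lambda_2e_2\ge\kappa-\frac C{\sqrt n}\big(1+(\Xi-c\rho^2)^+\big).\tag{24}$$
If a threshold is infinite, (24) follows from (19) and $\kappa\le\min\{\lambda_1,\lambda_2\}$.

It remains to treat words that are not near. The channel is less noisy, so Lemma 1 gives $\Lambda/n\le I_1(P_u)-\theta I_2(P_u)+Cn^{-1/4}$ on $\mathcal E_2$. By (21) and (23), all words in $\mathcal E_2$ are near. The other values of $\Omega$ lie in $\mathcal E_0\cup\mathcal E_1$, so (5) yields
$$\mathbb E[1_{\text{not near}}(\lambda_1e_1+\lambda_2e_2)]\ge\kappa\Pr[\text{not near}]-C/\sqrt n.$$
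Add the expectation of (24) over near words and use (20). This gives
$$\lambda_1\epsilon+\lambda_2\delta\ge\kappa-\frac C{\sqrt n}=\lambda_1\epsilon+\lambda_2\delta+\frac{h-C}{\sqrt n}.$$
For $h>C$ this is false, so (23) fails. Since $\sqrt n\,G_n=\sqrt n\,G(\epsilon,\delta)+O(1)$, (7) follows. ∎

## V. Conclusion

Theorem 1 determines the average-distortion region of the model in [1] for every finite channel and all $\epsilon+\delta<1$. For positive, strictly less noisy channels, Theorem 2 determines the largest number of secret messages under per-waveform constraints up to a constant factor, subject to its feasibility and nondegeneracy assumptions. It also determines the weighted lengths up to $O(1)$ in cases (b) and (c).

For $\theta<1$ outside these two cases, we have proved only the upper bound. We have not determined third-order terms for channels with zero transition probabilities, for channels that need auxiliary variables, or for active average distortion constraints.
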